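\documentclass[a4paper,12pt]{amsart}
\usepackage{geometry,amssymb,enumitem}
\usepackage[comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\I}[1]{\mathbb I\left[#1\right]}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Simplex}[1]{\mathsf S\left(#1\right)}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\lin}{lin}

\title[The one-sided rate of simplicial depth]{Characterizing symmetry by the one-sided rate of simplicial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At a center of angular symmetry of a density on $\R^d$, the error of the sample simplicial depth (SD) has order $1/n$ instead of the usual $1/\sqrt n$. A converse has been available only in the plane. We prove a one-sided converse in every dimension $d\geq2$. If $P$ has a density and $x$ is interior to its support, then $x$ is a center of angular symmetry if and only if, almost surely, the sample depth of $x$ exceeds its true depth by at most $O(1/n)$. This is also equivalent to $P$ being a local maximizer of the depth of $x$. If the density is positive almost everywhere near $x$, it is further equivalent to the summability of the eigenvalues of the second Hoeffding kernel of SD.

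For the two-sided rate, our results are partial. At most one interior point of the support of a density can have rate $n$. Such a point is a center of symmetry provided that the angular density is bounded away from zero and infinity, and that one projection onto a subspace of dimension $d-2$ is symmetric around its image. We do not settle the two-sided converse in general. As an application, at interior points in any dimension, a single subsample size suffices to identify the rate and to estimate the distribution of the sample SD.
\end{abstract}

\maketitle

\section{Introduction: Simplicial depth and centers of symmetry}

Observations in $\R^d$ cannot be sorted. A depth function substitutes for the missing order by scoring how central each point is relative to a distribution \citep{Tukey1975,ZuoSerfling2000}, and inference with such scores requires their sampling distribution. For the simplicial depth of \citet{Liu1990}, that distribution changes its character at a center of symmetry. This paper asks whether the same change can occur anywhere else.

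Let $d\geq2$, let $P$ be a distribution on $\R^d$ with a Lebesgue density $f$, and let $X_1,X_2,\dots$ be independent draws from $P$. Write $\mathcal X_n=\{X_1,\dots,X_n\}$, and denote closed convex hulls by $\Simplex{\cdot}$. The \emph{simplicial depth} (SD) of $x\in\R^d$ and its sample version are
\begin{align}
SD(x;P)&=\PP\left(x\in\Simplex{X_1,\dots,X_{d+1}}\right),\notag\\
SD_n(x;\mathcal X_n)&=\binom n{d+1}^{-1}\sum_{1\leq i_1<\dots<i_{d+1}\leq n}\I{x\in\Simplex{X_{i_1},\dots,X_{i_{d+1}}}}.\label{eq:SDn}
\end{align}
The error $\Delta_n=SD_n(x;\mathcal X_n)-SD(x;P)$ of this U-statistic is governed by the kernels
\[
h_1(y)=\PP\left(x\in\Simplex{y,X_1,\dots,X_d}\right),\quad
h_2(y,z)=\PP\left(x\in\Simplex{y,z,X_1,\dots,X_{d-1}}\right).
\]
Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the integral operator on $L^2(P)$ with kernel
\begin{equation}\label{eq:kernel}
\widetilde h_2(y,z)=h_2(y,z)-h_1(y)-h_1(z)+SD(x;P).
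\end{equation}
We call SD \emph{degenerate at $x$} if $h_1$ is constant $P$-almost everywhere. There are two regimes \citep[Section~5.5]{Serfling1980}:
\begin{itemize}
\item If SD is not degenerate at $x$, then $\sqrt n\,\Delta_n$ has a centered normal limit with positive variance.
\item If SD is degenerate at $x$, then, for independent standard normal $Z_1,Z_2,\dots$,
\begin{equation}\label{eq:limit}
n\Delta_n\xrightarrow[n\to\infty]{\mathcal D}R=\binom{d+1}2\sum_j\lambda_j(Z_j^2-1).
\end{equation}
\end{itemize}
Centers of angular symmetry belong to the second regime \citep[Remark~B]{Liu1990}. For $d=2$, the law of $R$ at a center is known explicitly \citep{OjaNyblom1989,Killeen2021}. While developing an adaptive subsampling method, \citet{NWJ2026} gave a planar converse that deduces symmetry from degeneracy, and asked whether one holds for $d>2$. Their argument expresses $h_1$ through the distribution function of an angle, a device that is unavailable in higher dimensions.

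Our main result is a converse in all dimensions for the \emph{upward} fluctuations of the sample depth. For any density and any interior point $x$ of its support, we show in Section~\ref{section:symmetry} that
\[
x\text{ is a center of angular symmetry}\quad\Longleftrightarrow\quad\limsup_{n\to\infty}n\Delta_n<\infty\text{ almost surely}.
\]
The condition on the right turns out to be the same as degeneracy with $\lambda_j\leq0$ for all $j$. It therefore asks for more than the hypothesis in the question of \citet{NWJ2026}, and we do not answer that question completely. We do show that, for a density positive almost everywhere near $x$, a degenerate point other than a center would have $\sum_j\lambda_j^+=\sum_j\lambda_j^-=\infty$. For such densities, their converse thus holds whenever the weights in~\eqref{eq:limit} are summable.

The closest earlier result in arbitrary dimension is the theorem of \citet{WagnerWelzl2001}. It states that
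\begin{equation}\label{eq:WW}
SD(x;Q)\leq2^{-d}\quad\text{for every distribution $Q$ with a density},
\end{equation}
with equality exactly when each hyperplane through $x$ halves the mass of $Q$. The value $2^{-d}$ under symmetry is due to \citet{Wendel1962}; for related extremal problems on finite configurations see \citet{StreltsovaWagner2025}. These results concern global maxima, whereas the asymptotics of $\Delta_n$ depend on the first two derivatives of $Q\mapsto SD(x;Q)$ at $P$. Our theorem is a local counterpart: if $x$ is interior to the support, the first- and second-order conditions for a maximum already force symmetry.

The proof examines $h_2(y,z)$ when $y$ and $z$ lie in almost opposite directions from $x$. The limit of the kernel may depend on the side from which this position is approached. A negative semidefinite kernel cannot have such a jump, and neither can one with summable eigenvalues if the density is positive near $x$. An integral-geometric argument then shows that the jump disappears only under symmetry.

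Section~\ref{section:degeneracy} contains what we can prove from degeneracy alone, and Section~\ref{section:subsampling} draws consequences for resampling. All proofs are in the Supplementary Material, which follows the references.

\subsection*{Notations} The unit sphere of $\R^d$ is $\Sph$, and $[y,z]$ is the closed segment between $y$ and $z$. We write $\lin$ for the linear hull, $\pos$ for the set of linear combinations with non-negative coefficients, and $\I{\cdot}$ for an indicator. For real $t$, put $t^\pm=\max\{\pm t,0\}$.

\section{Characterizing symmetry in every dimension}\label{section:symmetry}

The direction $(X_1-x)/\norm{X_1-x}$ has the \emph{angular density}
\begin{equation}\label{eq:angular}
g(u)=\int_0^\infty f(x+ru)\,r^{d-1}\dd r,\qquad u\in\Sph.
\end{equation}
The distribution $P$ is \emph{angularly symmetric} around $x$, and $x$ is its \emph{center}, if $g(u)=g(-u)$ almost everywhere. This happens if and only if every halfspace with $x$ on its boundary has probability $1/2$ \citep[Theorems~1 and~2]{RousseeuwStruyf2004}.

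\begin{theorem}[Characterization of symmetry]\label{thm:main}
Let $d\geq2$, let $P$ have a density on $\R^d$, and let $x$ be an interior point of the support of $P$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $P$ is angularly symmetric around $x$.
\item $\limsup_{n\to\infty}n\Delta_n<\infty$ almost surely.
\item $\PP(n\Delta_n>M)\to0$ for some constant $M\in\R$.
\item SD is degenerate at $x$, and $\lambda_j\leq0$ for all $j$.
\item $P$ is a local maximizer of $Q\mapsto SD(x;Q)$ among distributions with a density, in the total variation distance.
\item For every orthogonal projection $\Pi$ onto a hyperplane, the $(d-1)$-dimensional SD of the law of $\Pi X_1$ is degenerate at $\Pi x$.
\end{enumerate}
\end{theorem}

No smoothness or moment assumptions are needed. The next result separates centers from all other points by the spectrum alone, without assuming degeneracy.

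\begin{theorem}[Spectral dichotomy]\label{thm:spectrum}
Let $d\geq2$, and let $P$ have a density on $\R^d$ that is positive almost everywhere in a neighborhood of $x$.
\begin{enumerate}[label=(\roman*)]
\item If $P$ is angularly symmetric around $x$, then all $\lambda_j\leq0$ and $\sum_j\lambda_j=-2^{-d}$.
\item Otherwise, $\sum_j\lambda_j^+=\sum_j\lambda_j^-=\infty$.
\end{enumerate}
\end{theorem}

Part~(i) follows directly from the sign-change argument of \citet{Wendel1962}. The new statement is part~(ii).

Theorem~\ref{thm:main} fails without some condition on the support. Take a simplex with $x$ in its interior, and spread mass $1/(d+1)$ uniformly over a small ball around each vertex. This distribution is not angularly symmetric around $x$. A sample simplex contains $x$ exactly when it uses all $d+1$ balls, so $h_1=d!/(d+1)^d>0$ on the support. At most $(n/(d+1))^{d+1}$ sample simplices contain $x$, which gives~(ii). For $d=2$, the same example shows that Theorem~1(ii) of \citet{NWJ2026} needs a support condition as well. Its proof uses the constancy of $h_1$ in all directions, and this does follow from degeneracy when $x$ is interior to the support.

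\section{Degeneracy of SD in higher dimensions}\label{section:degeneracy}

We now make no assumption on the weights $\lambda_j$.

\begin{theorem}[Degenerate points]\label{thm:degenerate}
Let $d\geq2$, and let $P$ have a density on $\R^d$.
\begin{enumerate}[label=(\roman*)]
\item If SD is degenerate at $x$ and $SD(x;P)>0$, then some $\lambda_j\neq0$, so the rate is exactly $n$.
\item SD is degenerate at no more than one interior point of the support of $P$.
\item Let $d\geq3$. Suppose that the angular density~\eqref{eq:angular} is bounded away from zero and infinity, and that the law of $\Pi X_1$ is angularly symmetric around $\Pi x$ for some orthogonal projection $\Pi$ of rank $d-2$. Then SD is degenerate at $x$ if and only if $P$ is angularly symmetric around $x$.
\end{enumerate}
\end{theorem}

The bounds on $g$ hold if $f$ is bounded away from zero near $x$ and $f(y)\leq c(1+\norm y)^{-d-\varepsilon}$ for some $c,\varepsilon>0$. For $d=3$ the condition on $\Pi$ is automatic, because some plane through $x$ halves $P$.

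For an example in any dimension $d\geq3$, consider a mixture of three normal laws with a common non-singular covariance matrix. After an affine map that matrix is the identity, and $P$ is invariant under the orthogonal reflection in a two-dimensional plane containing the means. By~(ii), a degenerate point must lie in that plane. By~(iii), it is then a center of symmetry.

We have neither constructed nor excluded a degenerate interior point that is not a center, outside the situations covered above.

\section{Subsampling simplicial depth in every dimension}\label{section:subsampling}

At an interior point of the support, Theorem~\ref{thm:degenerate}(i) shows that the rate is $n^\gamma$ with $\gamma\in\{1/2,1\}$. \citet{NWJ2026} estimate $\gamma$ by comparing the spread of the depth at two subsample sizes. The upper tail carries the same information at a single size. Given $\mathcal X_n$, draw $B$ independent subsamples of size $m$, each without replacement, and let $SD^\star_{m,b}$ be the sample depth of $x$ in the $b$-th of them. Put
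\[
\widehat p=\frac1B\sum_{b=1}^B\I{m\left(SD^\star_{m,b}-SD_n(x;\mathcal X_n)\right)>3},\qquad
\widehat\gamma=\begin{cases}1/2&\text{if }\widehat p>1/4,\\1&\text{otherwise.}\end{cases}
\]

\begin{corollary}[Subsampling with one subsample size]\label{cor:subsampling}
Under the assumptions of Theorem~\ref{thm:main}, let $m\to\infty$, $m/n\to0$ and $B\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item The proportion $\widehat p$ converges in probability to a constant. This constant equals $1/2$ if SD is not degenerate at $x$, and is at most $1/7$ otherwise. It equals $0$ if and only if $P$ is angularly symmetric around $x$.
\item We have $\PP(\widehat\gamma=\gamma)\to1$. The Kolmogorov distance between the law of $n^\gamma\Delta_n$ and the empirical law of $m^{\widehat\gamma}(SD^\star_{m,b}-SD_n(x;\mathcal X_n))$, $b=1,\dots,B$, tends to zero in probability.
\end{enumerate}
\end{corollary}

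The thresholds $3$ and $1/4$ do not depend on $d$ or $P$. The convergence holds for fixed $P$ and $x$, and is not claimed to be uniform in them.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs of the theoretical results}

Except in the proof of Theorem~\ref{thm:degenerate}(ii), we translate $x$ to the origin. Put
\[
\theta=SD(0;P),\qquad C=\pos(X_1,\dots,X_d),\qquad F=\pos(X_1,\dots,X_{d-1}),
\]
and let $p(A)=\PP(F\cap A\neq\emptyset)$. Since $P$ has a density, any $d$ observations are almost surely linearly independent. Moreover, a fixed linear subspace of dimension $j$ almost surely meets the linear hull of $d-j$ observations only at the origin. We refer to these facts as \emph{general position}. They give
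\begin{equation}\label{eq:h12}
h_1(y)=\PP(-y\in C),\qquad h_2(y,z)=p([-y,-z]).
\end{equation}
Thus $h_1(-y)$ is the angular simplicial depth of $y/\norm y$ in the sense of \citet{LiuSingh1992}. For linearly independent $y,v\in\R^d$, define
\[
L(y,v)=p(v+\R y).
\]
The functions $h_1$, $h_2$ and $L$ do not change when any one argument is multiplied by a positive number.

\subsection*{Two lemmas}

\begin{lemma}\label{lem:kernels}
Let $P$ have a density.
\begin{enumerate}[label=(\alph*)]
\item The function $h_1$ is continuous on $\R^d\setminus\{0\}$, and $L$ is continuous on its domain. The function $h_2$ is continuous at each $(y,z)$ with $0\notin[y,z]$, and $h_2(y,y)=0$ for $y\neq0$.
\item If $y$ and $b-a$ are linearly independent, then
\[
\lim_{\varepsilon\downarrow0}h_2(y+\varepsilon a,-y-\varepsilon b)=L(y,b-a).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A fixed non-zero vector almost surely lies neither in $\lin F$ nor on the boundary of $C$. A fixed segment or line that avoids the origin lies in a linear subspace of dimension two. By general position, it almost surely misses the relative boundary of $F$. Hence the indicators of the events defining $h_1$, $h_2$ and $L$ are almost surely constant near the given arguments, and dominated convergence proves~(a).

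For~(b), put $v=b-a$ and $y_\varepsilon=y+\varepsilon a$. Apart from its endpoint $-y_\varepsilon$, the segment $[-y_\varepsilon,y_\varepsilon+\varepsilon v]$ generates the same rays as $\{v+ty_\varepsilon:t\leq1/\varepsilon\}$. Almost surely, the line $v+\R y$ crosses $\lin F$ transversally at a point outside the relative boundary of $F$. For all small $\varepsilon$, the cone $F$ therefore meets the segment exactly when it meets that line. Apply~\eqref{eq:h12} and dominated convergence.
\end{proof}

In particular, if the origin is interior to the support, or if $g$ is positive, then degeneracy is equivalent to $h_1$ being constant on all of $\R^d\setminus\{0\}$.

The next lemma is the main step. It uses three standard facts, in which $\mathrm dH$ is the invariant measure on linear hyperplanes $H$, and $\det_H$ is the determinant in an orthonormal basis of $H$.
\begin{enumerate}[label=(F\arabic*)]
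\item If a finite even signed measure $\nu$ on $\Sph$ satisfies $\int|\ip uv|\dd\nu(u)=0$ for all $v$, then $\nu=0$.
\item If an even integrable function on $\Sph$ integrates to zero over $\Sph\cap H$ for almost all $H$, then it vanishes almost everywhere.
\item There is $c_d>0$ such that every integrable $\Psi$ on $(\R^d)^{d-1}$ satisfies
\[
\int\Psi(\mathbf y)\dd\mathbf y=c_d\int\int_{H^{d-1}}\Psi(\mathbf y)\,|{\det}_H(\mathbf y)|\dd\mathbf y\dd H.
\]
\end{enumerate}
The first two express the injectivity of the cosine and spherical Radon transforms. Both transforms are self-adjoint and multiply even spherical harmonics by non-zero constants \citep[Section~3.4]{Groemer1996}; for $d=2$, (F2) is trivial. The third is the linear Blaschke--Petkantschin formula \citep[Theorem~7.2.1]{SchneiderWeil2008}.

\begin{lemma}\label{lem:key}
Let $P$ have a density. If $L(y,v)=L(y,-v)$ for all linearly independent $y,v$, then $P$ is angularly symmetric around the origin.
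\end{lemma}

\begin{proof}
\emph{Step 1: Opposite segments are hit equally often.} Let $a,b$ be linearly independent, and put $V=\lin(a,b)$. Almost surely, $F\cap V$ is either $\{0\}$ or a single ray that contains none of $\pm a,\pm b$. Let $p_{++},p_{+-},p_{-+},p_{--}$ be the probabilities that $F$ meets the open quadrants of $V$, indexed by the signs of the coefficients of $a$ and $b$. The equalities $L(a,b)=L(a,-b)$ and $L(b,a)=L(b,-a)$ read
\[
p_{++}+p_{-+}=p_{+-}+p_{--},\qquad p_{++}+p_{+-}=p_{-+}+p_{--}.
\]
Adding them gives $p_{++}=p_{--}$, that is,
\begin{equation}\label{eq:segments}
p([a,b])=p([-a,-b]).
\end{equation}

\emph{Step 2: Passing to individual hyperplanes.} Put $k=d-1$ and $\varphi(z)=\exp(-\norm z^2/2)$. For linearly independent $\mathbf y=(y_1,\dots,y_k)$, define the bounded vector
\[
G(\mathbf y)=\int_{\pos(\mathbf y)}\nabla\varphi(z)\dd z,
\]
where the integral is $k$-dimensional. Let $N$ be a unit normal of $\lin F$, and fix $v\neq0$. By~\eqref{eq:segments}, the function $z\mapsto p([z-\varepsilon v,z+\varepsilon v])$ is even outside $\R v$, while $\nabla\varphi$ is odd. The segment meets $F$ exactly when $z\in F+[-\varepsilon v,\varepsilon v]$. Hence
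\begin{align*}
0&=\frac1{2\varepsilon}\int_{\R^d}\nabla\varphi(z)\,p([z-\varepsilon v,z+\varepsilon v])\dd z\\
&=\E\left[|\ip Nv|\int_F\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}\nabla\varphi(z+sv)\dd s\dd z\right].
\end{align*}
As $\varepsilon\downarrow0$, dominated convergence yields $\E[|\ip Nv|\,G(X_1,\dots,X_k)]=0$. This holds for every $v$. By (F1), applied to each coordinate, the conditional expectation of $G(X_1,\dots,X_k)$ given $\lin F$ is zero. Formula (F3) now shows that
\begin{equation}\label{eq:section}
\int_{H^k}G(\mathbf y)\,|{\det}_H(\mathbf y)|\prod_{i=1}^kf(y_i)\dd\mathbf y=0\quad\text{for almost all }H.
\end{equation}

\emph{Step 3: Almost every section has first moment zero.} In polar coordinates, $\int_H\norm yf(y)\dd y=\int_{\Sph\cap H}g(u)\dd u$, which is finite for almost all $H$. Fix such an $H$ for which~\eqref{eq:section} holds, and put
\[
\mu=\int_Hyf(y)\dd y\in H.
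\]
For a basis $\mathbf y$ of $H$, let $\delta_j(\mathbf y)$ be $\det_H(\mathbf y)$ with $y_j$ replaced by $\mu$, and let
\[
J_j(\mathbf y)=\int_{[0,\infty)^{k-1}}\varphi\Big(\sum_{i\neq j}t_iy_i\Big)\dd t>0,
\]
with $J_1=1$ if $k=1$. Neither $\delta_j$ nor $J_j$ depends on $y_j$. Cramer's rule gives $\mu=\sum_jy_j\,\delta_j(\mathbf y)/\det_H(\mathbf y)$. Substitute $z=\sum_it_iy_i$ in the definition of $G$. Since $\ip{\nabla\varphi(z)}{y_j}$ is the derivative of $\varphi(z)$ with respect to $t_j$, we get $\ip{G(\mathbf y)}{y_j}=-|\det_H(\mathbf y)|\,J_j(\mathbf y)$. Therefore
\begin{equation}\label{eq:Cramer}
\ip{G(\mathbf y)}{\mu}\,|{\det}_H(\mathbf y)|=-\sum_{j=1}^k{\det}_H(\mathbf y)\,\delta_j(\mathbf y)\,J_j(\mathbf y).
\end{equation}
Let $\tau_j$ be the $(k-1)$-volume of the parallelepiped spanned by the $y_i$ with $i\neq j$. Then $J_j\leq(2\pi)^{(k-1)/2}/\tau_j$ and $|\delta_j|\leq\norm\mu\tau_j$. Each summand in~\eqref{eq:Cramer} is thus bounded in absolute value by a constant times $\prod_i\norm{y_i}$, so Fubini's theorem applies.

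In the $j$-th summand, integrate first against $f(y_j)\dd y_j$. By linearity, this turns $\det_H(\mathbf y)$ into $\delta_j(\mathbf y)$. Hence~\eqref{eq:section} becomes
\[
\sum_{j=1}^k\int_{H^{k-1}}\delta_j(\mathbf y)^2J_j(\mathbf y)\prod_{i\neq j}f(y_i)\dd y_i=0.
\]
If $\mu\neq0$, then $\delta_j\neq0$ almost everywhere, and $f$ is positive on a subset of $H$ of positive measure. The left-hand side would then be positive. So $\mu=0$.

\emph{Step 4: Conclusion.} Using polar coordinates again, for almost all $H$ we have
\[
0=2\int_Hyf(y)\dd y=\int_{\Sph\cap H}u\,\big(g(u)-g(-u)\big)\dd u.
\]
Each coordinate of the last integrand is even and integrable on $\Sph$. By (F2), $g(u)=g(-u)$ almost everywhere.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\emph{(i) implies (ii).} We have $\theta=2^{-d}$. Almost surely, every sample simplex that contains the origin contains it in its interior. Let $Q$ spread mass $1/n$ uniformly over a sufficiently small ball around each observation. Counting only simplices with vertices in distinct balls, we obtain from~\eqref{eq:WW} that
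\[
2^{-d}\geq SD(0;Q)\geq\frac{n(n-1)\cdots(n-d)}{n^{d+1}}\,SD_n(0;\mathcal X_n).
\]
Consequently, almost surely,
\begin{equation}\label{eq:ceiling}
\limsup_{n\to\infty}n\Delta_n\leq\binom{d+1}2\,2^{-d}\leq\frac34.
\end{equation}

\emph{(ii) implies (iii).} The variable $\limsup_nn\Delta_n$ is invariant under finite permutations of the observations. By the Hewitt--Savage zero-one law, it almost surely equals a constant in $[-\infty,\infty)$. Take any larger $M$.

\emph{(iii) implies (iv).} Without degeneracy, asymptotic normality gives $\PP(n\Delta_n>M)\to1/2$. So SD is degenerate. If some $\lambda_j>0$, then $R$ in~\eqref{eq:limit} is a positive multiple of $Z_j^2$ plus an independent variable. In that case $\liminf_n\PP(n\Delta_n>M)\geq\PP(R>M)>0$, contrary to~(iii).

\emph{(iv) implies (vi).} By~(iv), the kernel $K=\theta-h_2$ equals $-\widetilde h_2$ almost everywhere and is positive semidefinite on $L^2(P)$. Let $z_1,z_2,z_3$ satisfy $0\notin[z_i,z_j]$ for all $i,j$. After rescaling, these points lie in the support of $P$. Test the kernel on linear combinations of the indicators of small balls around them, each divided by the probability of its ball. By Lemma~\ref{lem:kernels}(a), the matrix $(K(z_i,z_j))$ is positive semidefinite, and its diagonal entries equal $\theta$. The Cauchy--Schwarz inequality gives
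\[
\big(h_2(z_1,z_2)-h_2(z_1,z_3)\big)^2\leq\theta\,\big(2\theta-2K(z_2,z_3)\big)=2\theta\,h_2(z_2,z_3).
\]
Take $z_1=y\neq0$, $z_2=-y-\varepsilon v$ and $z_3=-y-\varepsilon v'$, where $v,v'\notin\R y$. As $\varepsilon\downarrow0$, the right-hand side tends to zero, and Lemma~\ref{lem:kernels}(b) yields $L(y,v)=L(y,v')$.

If $\Pi$ is the orthogonal projection with kernel $\R y$, then
\begin{equation}\label{eq:projection}
L(y,v)=\PP\big(\Pi v\in\pos(\Pi X_1,\dots,\Pi X_{d-1})\big).
\end{equation}
By~\eqref{eq:h12} in dimension $d-1$, this is the first kernel of the projected law at $-\Pi v$. We have shown that it is constant, which is~(vi).

\emph{(vi) implies (i).} Each projected law has a density, and the origin is interior to its support. Its first kernel is therefore constant away from the origin. By~\eqref{eq:projection}, $L(y,v)=L(y,-v)$, and Lemma~\ref{lem:key} applies.

Finally, \emph{(i) implies (v)} by~\eqref{eq:WW}. To see that \emph{(v) implies (iv)}, let $\phi$ be bounded with $\int\phi\dd P=0$, and let $P_t$ have density $(1+t\phi)f$ for small $|t|$. Then
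\[
SD(0;P_t)=\theta+(d+1)t\,\E[h_1(X_1)\phi(X_1)]+\binom{d+1}2t^2\,\E[\widetilde h_2(X_1,X_2)\phi(X_1)\phi(X_2)]+O(|t|^3).
\]
At a local maximum, the linear coefficient vanishes and the quadratic one is non-positive. The functions $\phi$ are dense in the orthogonal complement of the constants, and the operator with kernel $\widetilde h_2$ annihilates constants. This gives~(iv). \qed

\subsection*{Proof of Theorem~\ref{thm:spectrum}}

(i) Changing the signs of the observations preserves the joint law of their directions. A fixed $y\neq0$ almost surely lies in exactly one of the cones $\pos(\pm X_1,\dots,\pm X_d)$, so $h_1=\theta=2^{-d}$. Let $s(y)$ be the sign of $\det(X_1,\dots,X_{d-1},y)$. A fixed segment $[-y,-z]$ that avoids the origin almost surely meets exactly one of the cones $\pos(\pm X_1,\dots,\pm X_{d-1})$ if $s(y)\neq s(z)$, and none otherwise. Hence
\[
\widetilde h_2(y,z)=2^{-(d-1)}\,\PP(s(y)\neq s(z))-2^{-d}=-2^{-d}\,\E[s(y)s(z)].
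\]
The random function $s$ has norm one in $L^2(P)$, so its second moment operator is positive semidefinite with trace one.

(ii) We average the kernel over small neighborhoods, a standard way to study trace class operators; see \citet{Brislawn1988}. Suppose that $\sum_j(\sigma\lambda_j)^+<\infty$ for one sign $\sigma\in\{-1,1\}$. We show that $P$ is angularly symmetric.

The operators with kernels $h_2$ and $\widetilde h_2$ differ by a self-adjoint operator of finite rank. Thus the operator with kernel $\sigma h_2$ is bounded above by a positive trace class operator $T$ on $L^2(P)$. Let $U$ be a ball centered at the origin on which $f>0$ almost everywhere. For $\delta>0$, put
\[
A=\{y\in U:f(y)\geq\delta,\ f(-y)\geq\delta\},
\]
so that $A=-A$. The map $\Lambda\Phi=\mathbb I_A\Phi/f$ is bounded from $L^2(\R^d)$ to $L^2(P)$. Diagonalizing $\Lambda^*T\Lambda$, we find orthonormal $e_j\in L^2(\R^d)$ and summable $\beta_j\geq0$ such that, for all $\Phi\in L^2(\R^d)$,
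\begin{equation}\label{eq:dominate}
\sigma\int_A\int_Ah_2(z,z')\Phi(z)\Phi(z')\dd z\dd z'\leq\sum_j\beta_j\left(\int e_j(z)\Phi(z)\dd z\right)^2.
\end{equation}

Let $\phi,\psi$ be bounded, compactly supported functions on $\R^d$ with zero integrals. Apply~\eqref{eq:dominate} to
\[
\Phi_{y,\varepsilon}(z)=\varepsilon^{-d}\left(\phi\Big(\frac{z-y}\varepsilon\Big)+\psi\Big(\frac{-z-y}\varepsilon\Big)\right),
\]
integrate over $y$ in a Borel set $A'\subseteq A$, and let $\varepsilon\downarrow0$.

On the right-hand side, the function
\[
y\mapsto\int e_j(z)\Phi_{y,\varepsilon}(z)\dd z=\int e_j(y+\varepsilon a)\phi(a)\dd a+\int e_j(-y-\varepsilon b)\psi(b)\dd b
\]
has $L^2$-norm at most $\norm\phi_1+\norm\psi_1$. That norm tends to zero, because translations are continuous in $L^2$ and $\int\phi=\int\psi=0$. Since $\sum_j\beta_j<\infty$, the integrated right-hand side tends to zero.

On the left-hand side, substitute $z=\pm(y+\varepsilon a)$ and $z'=\pm(y+\varepsilon b)$ in the four terms. Each contains the factor $\mathbb I_A(y+\varepsilon a)\mathbb I_A(y+\varepsilon b)$, which tends to one in $L^1(A')$ uniformly for bounded $a,b$. By Lemma~\ref{lem:kernels}, the two terms with equal signs tend to zero, and the other two give
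\[
2\sigma\int_{A'}I(y)\dd y\leq0,\qquad\text{where }I(y)=\iint L(y,b-a)\phi(a)\psi(b)\dd a\dd b.
\]
Replacing $\psi$ by $-\psi$ shows that equality holds. As $A'$ and $\delta$ are arbitrary, $I=0$ almost everywhere on $U$. The function $I$ is continuous on $\R^d\setminus\{0\}$ and constant along rays, so it vanishes identically there.

Fix linearly independent $y,v$. Let $\phi$ approximate the point mass at $0$ minus that at $2v$, and let $\psi$ approximate the point mass at $v$ minus that at $3v$. The continuity of $L$ gives
\[
0=L(y,v)-L(y,3v)-L(y,-v)+L(y,v)=L(y,v)-L(y,-v).
\]
Lemma~\ref{lem:key} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:degenerate}}

(i) If SD is degenerate and all $\lambda_j=0$, then $h_2=\theta$ almost everywhere with respect to $P\otimes P$. Let $y\neq0$ lie in the support of $P$. Since $h_2$ is continuous at $(y,y)$, we get $\theta=h_2(y,y)=0$.

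(ii) Suppose that SD is degenerate at two distinct interior points $x,x'$, and put $v=x'-x$. Almost surely, the line $\{x+tv:t\in\R\}$ meets $\Simplex{X_1,\dots,X_d}$ in at most one point, which is neither $x$ nor $x'$. Let $p_1,p_2,p_3$ be the probabilities that it does so with $t<0$, $0<t<1$ and $t>1$, respectively.

By~\eqref{eq:h12} and the constancy of the first kernel at $x$, all rays from $x$ meet this simplex with the same probability. Hence $p_1=p_2+p_3$. In the same way, degeneracy at $x'$ gives $p_3=p_1+p_2$. So $p_2=0$. However, a small $(d-1)$-simplex near $x$ has its vertices in the support, and can be placed so that its relative interior crosses the open segment between $x$ and $x'$ transversally. The crossing survives small perturbations of the vertices, so $p_2>0$, a contradiction.

(iii) Symmetry implies degeneracy, as in the proof of Theorem~\ref{thm:spectrum}(i). Conversely, assume degeneracy, so that $h_1=\theta$ on $\R^d\setminus\{0\}$. After a rotation, $\R^d=\R^2\times\R^{d-2}$ and $\Pi$ projects onto the second factor. For $\eta\neq0$, put
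\[
D(\eta)=\PP(\ip\eta{X_1}>0)-\PP(\ip\eta{X_1}<0).
\]
We must show that $D=0$. As $g$ is bounded, $D$ is Lipschitz on $\Sph$. By assumption it vanishes on $\{0\}\times\R^{d-2}$. Hence, for some constant $c_1$,
\begin{equation}\label{eq:Lipschitz}
D(w,b)^2\leq c_1\,\frac{\norm w^2}{\norm w^2+\norm b^2},\qquad(w,b)\in(\R^2\times\R^{d-2})\setminus\{0\}.
\end{equation}

Let $e$ be the first coordinate vector of $\R^{d-2}$, and let $V=\{(u,te):u\in\R^2,\ t\in\R\}$. Almost surely, $W=\lin(X_1,\dots,X_{d-2})$ is the graph $\{(\Gamma s,s):s\in\R^{d-2}\}$ of a $2\times(d-2)$ matrix $\Gamma$. Put $\xi=\Gamma e\in\R^2$. For unit vectors $w\in\R^2$, define the even random function
\[
q(w)=D(w,-\Gamma^\top w)^2.
\]
By~\eqref{eq:Lipschitz}, $q(w)\leq c_1/\ip w\xi^2$. Write $w[u]$ for a unit vector orthogonal to $u\in\R^2\setminus\{0\}$. For $z=(u,te)\notin W$, the hyperplane $W+\R z$ has the normal $(w,-\Gamma^\top w)$ with $w=w[u-t\xi]$. Finally, let $\mathcal E$ be the event that $\pos(X_1,\dots,X_{d-2})\cap V\neq\{0\}$.

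\emph{Step 1: Counting tangent planes.} The count is of the same kind as the one that relates convex quadrilaterals to $k$-sets in \citet{LVWW2004}. Fix $z=(u,te)\in V\setminus\{0\}$, and let $\ell_1,\dots,\ell_d$ be the coordinate functionals of the basis $X_1,\dots,X_d$. By general position, any three of them are linearly independent on $V$, and none vanishes at $z$. Thus $C\cap V$ is either $\{0\}$ or a three-dimensional cone over a convex polygon. Its extreme rays are the non-zero sets $C\cap V\cap\{\ell_i=\ell_j=0\}$ with $i<j$.

The plane spanned by such a ray and $z$ is the zero set in $V$ of $\ell_j(z)\ell_i-\ell_i(z)\ell_j$. It supports $C\cap V$ exactly when $\ell_i(z)\ell_j(z)<0$. Equivalently, $X_i$ and $X_j$ lie on the same side of the hyperplane spanned by $z$ and the other $d-2$ observations. Given those observations, this has probability $(1+D(\eta)^2)/2$, where $\eta$ is a normal of the hyperplane.

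There are two such supporting planes if $C\cap V\neq\{0\}$ and neither $z$ nor $-z$ belongs to $C$. Otherwise there are none. Taking expectations,
\[
2\big(\PP(C\cap V\neq\{0\})-h_1(z)-h_1(-z)\big)=\binom d2\,\E\left[\I{\mathcal E}\,\frac{1+q(w[u-t\xi])}2\right].
\]
The left-hand side does not depend on $z$. Comparing $t=1$ with $t=0$ gives
\begin{equation}\label{eq:compare}
\E\big[\I{\mathcal E}\,\big(q(w[u-\xi])-q(w[u])\big)\big]=0\quad\text{for all }u\in\R^2\setminus\{0\}.
\end{equation}

\emph{Step 2: Averaging over a circle.} Let $u$ be uniform on the circle of radius $\rho$ around the origin, and let $\omega$ be the uniform probability on the unit circle. Up to sign, $w[u]$ has law $\omega$. For fixed $\xi$ with $\norm\xi\neq\rho$, we compute the density $\kappa$ of $w[u-\xi]$, taken with a random sign, with respect to $\omega$.

The line through $\xi$ with normal $w$ crosses the circle when $r=|\ip w\xi|<\rho$. Put $\alpha=(\norm\xi^2-r^2)^{1/2}$ and $\beta=(\rho^2-r^2)^{1/2}$. The two crossing points are at distances $|\alpha\pm\beta|$ from $\xi$, and the sine of the angle between the line and the circle is $\beta/\rho$. When the line turns by $\mathrm d\vartheta$, these points sweep arcs of total length $2\max\{\alpha,\beta\}\,(\rho/\beta)\dd\vartheta$. Dividing by $2\pi\rho$ and comparing with $\mathrm d\vartheta/\pi$, we find
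\[
\kappa(w)=\max\left\{1,\ \sqrt{\frac{\norm\xi^2-r^2}{\rho^2-r^2}}\right\}\quad\text{if }r<\rho,\qquad\kappa(w)=0\quad\text{otherwise}.
\]
Averaging~\eqref{eq:compare} over $u$ thus gives $\E[\I{\mathcal E}\int q(w)(\kappa(w)-1)\dd\omega(w)]=0$.

The integrand is negative only where $r\geq\rho$. There $\norm\xi\geq\rho$, and the integrand is at least $-c_1/\rho^2$. Where $r<\rho$ and $\norm\xi>2\rho$, we have $\kappa\geq\norm\xi/\rho>2$. Therefore, as $\rho\to\infty$,
\begin{equation}\label{eq:upper}
\int\E\Big[\I{\mathcal E}\,\I{\norm\xi>2\rho,\ |\ip w\xi|<\rho}\,q(w)\Big]\dd\omega(w)\leq\frac{c_1}{\rho^2}\,\PP(\norm\xi\geq\rho)=o(\rho^{-2}).
\end{equation}

\emph{Step 3: A lower bound.} Keep the function $D$ fixed. The variable under the expectation in~\eqref{eq:upper} is non-negative and depends only on the directions of $X_1,\dots,X_{d-2}$. As $g$ is bounded away from zero, we lose at most a constant factor by replacing these vectors with standard normal ones. Changes of their signs then preserve their law and leave $W$ unchanged. Since $W\cap V\neq\{0\}$, at least one choice of signs makes $\mathcal E$ occur. So $\I{\mathcal E}$ can be removed at the cost of another constant factor.

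For normal vectors, $\Gamma=YZ^{-1}$, where $Y$ and $Z$ are independent standard normal matrices of sizes $2\times(d-2)$ and $(d-2)\times(d-2)$. The density of $\Gamma$ is proportional to
\[
\int(\det Z)^2\exp\left(-\tfrac12\operatorname{tr}\big(Z^\top(I_{d-2}+\Gamma^\top\Gamma)Z\big)\right)\dd Z,
\]
and hence, by a linear substitution, to $\det(I_2+\Gamma\Gamma^\top)^{-d/2}$.

Complete $w$ to an orthonormal basis $w,w'$ of $\R^2$, and use the coordinates $b=\Gamma^\top w$ and $b'=\Gamma^\top w'$. Then $\ip w\xi=b_1$ and $\norm\xi\geq|b_1'|$. Also, $\det(I_2+\Gamma\Gamma^\top)\leq(1+\norm b^2)(1+\norm{b'}^2)$. The left-hand side of~\eqref{eq:upper} is thus at least a positive constant times
\[
\int_{|b_1'|>2\rho}\frac{\mathrm db'}{(1+\norm{b'}^2)^{d/2}}\ \cdot\ \int\int_{|b_1|<\rho}\frac{D(w,-b)^2}{(1+\norm b^2)^{d/2}}\dd b\dd\omega(w).
\]
Because $b'$ ranges over $\R^{d-2}$, scaling shows that the first factor is at least $c_2\rho^{-2}$ for $\rho\geq1$, with $c_2>0$. By~\eqref{eq:upper}, the second factor tends to zero. It is non-negative and non-decreasing in $\rho$, so it vanishes for all $\rho$. By continuity, $D=0$ everywhere, and $P$ is angularly symmetric. \qed

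\subsection*{Proof of Corollary~\ref{cor:subsampling}}

An interior point of the support has positive depth. By Theorem~\ref{thm:degenerate}(i), the limit law of $n^\gamma\Delta_n$ is therefore continuous in both regimes. Under this condition, and for $m\to\infty$, $m/n\to0$ and $B\to\infty$, the empirical distribution function of $m^\gamma(SD^\star_{m,b}-SD_n(0;\mathcal X_n))$ converges uniformly in probability to that of the limit \citep[Theorem~2.2.1 and Section~2.4]{PRW1999}.

If $\gamma=1/2$, the threshold in $\widehat p$ is $3/\sqrt m\to0$ on this scale, so $\widehat p\to1/2$. If $\gamma=1$, then $\widehat p\to\PP(R>3)$. In the latter case, the orthogonality of the Hoeffding decomposition of the indicator in~\eqref{eq:SDn} gives $\binom{d+1}2\sum_j\lambda_j^2\leq\theta$. By~\eqref{eq:WW},
\[
\Var R=2\binom{d+1}2^2\sum_j\lambda_j^2\leq d(d+1)\,2^{-d}\leq\frac32.
\]
Cantelli's inequality yields $\PP(R>3)\leq(3/2)/(3/2+9)=1/7$. At a center, this probability is zero by~\eqref{eq:ceiling}. Conversely, if it is zero, then Theorem~\ref{thm:main}(iii) holds with $M=3$, and the origin is a center. This proves~(i).

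Since $1/7<1/4<1/2$, we have $\PP(\widehat\gamma=\gamma)\to1$. The uniform convergence above then gives~(ii). \qed

\end{document}
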